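# UPPER AND LOWER SUBGRADIENT SETS CAN BE EVERYWHERE DISJOINT IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Clarke's generalized gradient [**3**] of a locally Lipschitzian function changes sign when the function does. For a function $f$ on $\mathbf R^n$ that is only continuous, the epigraph and the hypograph lead to two closed convex sets,

$$\partial f(z)\quad\text{and}\quad \tilde\partial f(z)=-\partial(-f)(z),$$

the sets of *lower* and *upper subgradients*. Rockafellar [**12**] described them by means of his subderivatives $f^\uparrow$ and $f^\downarrow$, and proved that they coincide wherever $f$ is directionally Lipschitzian. On this ground he judged it "somewhat pathological" for them to be nonempty and different [**12**, § 8]. Hiriart-Urruty [**9**] merged them into a symmetrized set, and later formulas for $\partial f$ in terms of gradients have retained the directional Lipschitz hypothesis (cf. [**6**]).

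We ask whether the pathology is at least confined to a small set of points. Call $z$ a *point of separation* if $\partial f(z)$ and $\tilde\partial f(z)$ are nonempty and have no element in common. How many such points can a continuous function have? More generally, which pairs of sets can appear at all points at once?

The first question has a different answer in dimensions one, two and three. On the line there are no points of separation, as follows from [**12**]. In the plane they can occur, but each is isolated from the others (Theorem 1). For $n\ge3$, every point can be one. In fact there are a function $f$, locally Hölder continuous of every order less than 1, and a continuous vector field $v$ such that for all $z$

$$\partial f(z)=\{P\mid\langle v(z),P\rangle=1\},\qquad \tilde\partial f(z)=\{P\mid\langle v(z),P\rangle=-1\}.\tag{1.1}$$

For the second question, note that by [**12**] the two sets must contain lines when they are nonempty and different. It is therefore natural to prescribe them as cylinders. Write $z=(x,t)$ and $P=(p,\tau)$ in $\mathbf R^d\times\mathbf R^m$, where $d,m\ge1$. By a *drift* we mean a continuous field $b$ of $m\times d$ matrices on this space. Given nonempty closed convex sets $A,B\subset\mathbf R^m$, we say that a continuous function $f$ and a drift $b$ *realize* $(A,B)$ if for all $z$

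$$\partial f(z)=\{(p,\tau)\mid \tau+b(z)p\in A\},\qquad \tilde\partial f(z)=\{(p,\tau)\mid \tau+b(z)p\in B\}.\tag{1.2}$$

When $d=1$, a pair of compact convex sets can be realized if and only if the sets meet (Theorem 2). When $d\ge2$, every pair can be realized. Moreover $b$ can then be arbitrarily small, and $f$ can have, up to a linear term, any concave modulus of continuity weaker than the Lipschitz one (Theorem 3).

Lipschitzian functions with subgradient sets prescribed at all points were obtained through category arguments by Borwein/Wang [**2**] and Borwein/Moors/Wang [**1**]. There the upper and lower sets necessarily agree. The work closest to ours comes from Hamilton–Jacobi theory, where it was asked whether one function can be a viscosity solution for two different right sides [**5**, Remark 2.5]. For Hamiltonians $H(P)$ that are convex or uniformly continuous it cannot (Evans [**7**], Frankowska [**8**]; see the account in [**14**]). Tran and Yu [**14**] have recently constructed a function of two variables whose Fréchet subdifferential and superdifferential have closed disjoint graphs. From it they obtain counterexamples with nonconvex Hamiltonians, $H(z,P)$ in two variables and $H(P)$ in four.

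Separation in our sense must survive the passage to convex hulls, and Theorem 1 shows that no planar function achieves this except at isolated points. Our construction in §§ 5–6 uses the cusped corrugations of Tran and Yu as one of its three steps. The new task is to keep all subgradients under the control of a single continuous drift while keeping both sets nonempty. As a by-product, the right side fails to be determined even for a *linear* transport equation with continuous coefficients in three variables.

**2. Subderivatives and Fréchet subgradients.** Throughout, $f$ is finite and continuous on $\mathbf R^n$. The subderivatives of [**12**] are then

$$f^\uparrow(z;v)=\sup_{\epsilon>0}\ \limsup_{z'\to z,\ s\downarrow0}\ \inf_{|v'-v|\le\epsilon}\frac{f(z'+sv')-f(z')}{s},\qquad f^\downarrow=-(-f)^\uparrow .\tag{2.1}$$

The set $\partial f(z)$ consists of the $P$ with $\langle v,P\rangle\le f^\uparrow(z;v)$ for all $v$. When it is nonempty, $f^\uparrow(z;\cdot)$ is its support function [**12**, Theorem 4]. Adding a $C^1$ function to $f$ translates $\partial f(z)$ and $\tilde\partial f(z)$ by its gradient.

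Let $D^-f(z)$ be the set of $P$ such that $f(z')\ge f(z)+\langle z'-z,P\rangle+o(|z'-z|)$, and let $D^+f=-D^-(-f)$. We shall use three known facts, together with their counterparts for $-f$.

(I) For real $\beta$, one has $f^\uparrow(z;v)\le\beta$ if and only if $\langle v,P\rangle\le\lambda\beta$ whenever

$$(P,\lambda)=\lim\lambda_k(P_k,1),\qquad\lambda_k>0,\quad P_k\in D^-f(z_k),\quad z_k\to z$$

[**13**, Theorems 6.28 and 8.9]. Hence every limit of such a sequence $P_k$ lies in $\partial f(z)$, and $\partial f(z)$ is empty if no such sequence is bounded.

(II) If $P\in D^-f(z)$, there is a $C^1$ function $\varphi$ with $\nabla\varphi(z)=P$ such that $f-\varphi$ has a strict local minimum at $z$ [**13**, Proposition 8.5]. Hence, if continuous functions $f_k$ tend to $f$ locally uniformly, there are $z_k\to z$ and $P_k\in D^-f_k(z_k)$ with $P_k\to P$.

(III) If the cone $\{v\mid f^\uparrow(z;v)<\infty\}$ spans $\mathbf R^n$, then $\partial f(z)=\tilde\partial f(z)$ [**12**, Proposition 2 and Theorem 6]. Hence, if the two sets are nonempty and different, each is a union of parallel lines. For $n=1$ this is impossible.

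For a drift $b$, put $L_b(z)P=\tau+b(z)p$. We say that $(f,b)$ is *subordinate* to $(A,B)$ if for all $z$

$$L_b(z)D^-f(z)\subset A,\qquad L_b(z)D^+f(z)\subset B.\tag{2.2}$$

By (I), a pair that realizes $(A,B)$ is subordinate to it.

PROPOSITION 1. *Let $(f,b)$ be subordinate to $(A,B)$. For $w\in\mathbf R^m$ and $v=(b(z)^Tw,w)$, one has*

$$f^\uparrow(z;v)\le\sup_A\langle w,\cdot\rangle,\qquad f^\downarrow(z;v)\ge\inf_B\langle w,\cdot\rangle .$$

*Consequently the inclusions $\subset$ hold in* (1.2).

*Proof.* Suppose the supremum is finite. For $(P,\lambda)$ as in (I), the continuity of $b$ gives

$$\langle v,P\rangle=\lim\lambda_k\langle w,L_b(z_k)P_k\rangle\le\lambda\sup_A\langle w,\cdot\rangle .$$

This proves the first inequality, and the second is symmetric. The inclusions follow because $A$ and $B$ are closed and convex.

**3. Functions of two variables.** Let $t$ be a nonzero linear form on $\mathbf R^2$. The restrictions of $f$ to the lines on which $t$ is constant will be called *slices*. A point is a *pit* if it is a local minimum of its slice, and a *peak* if it is a local maximum.

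The next proof builds curves of descent by the usual polygonal method (cf. [**4**, Chapter 4]). It then counts oscillations, in the spirit of Matano's lap number [**10**].

PROPOSITION 2. *Suppose $f^\uparrow(z_0;v)<f^\downarrow(z_0;v)$ and $t(v)\ne0$. Then there are an open neighborhood $O$ of $z_0$ and a finite set $T\subset\mathbf R$ such that:*

(a) *each slice has only finitely many pits and peaks in $O$;*

(b) *if $z\in O$ lies in the closure of the pits and in the closure of the peaks, then $t(z)\in T$;*

(c) *if $\partial f(z_0)$ and $\tilde\partial f(z_0)$ are nonempty, then $z_0$ lies in both closures.*

*Proof.* After rescaling $t$, choose coordinates $(x,t)$ with $z_0=0$ and $v=(0,1)$. Subtracting a multiple of $t$ from $f$, we may assume $f^\uparrow(0;v)<-2\theta$ and $f^\downarrow(0;v)>2\theta$ with $\theta>0$.

Let $0<\epsilon\le1$. By (2.1), for every $z$ near $0$ and every small $s>0$ there is $v'$ with $|v'-v|\le\epsilon/2$ and $f(z+sv')\le f(z)-2\theta s$. This step increases $t$ by some $h\in[s/2,3s/2]$, changes $x$ by at most $\epsilon h$, and lowers $f$ by at least $\theta h$. Iterate, let $s\downarrow0$, and apply the Arzelà–Ascoli theorem. Do the same for $-f$.

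We obtain $r_\epsilon>0$ such that, whenever $|x|,|t|\le r_\epsilon$, there are $\epsilon$-Lipschitz functions $X^\pm$ on $[t,t+r_\epsilon]$ with $X^\pm(t)=x$ and

$$\pm\big[f(X^\pm(t+h),t+h)-f(x,t)\big]\ge\theta h\qquad(0\le h\le r_\epsilon).\tag{3.1}$$

The two curves issuing from $(x,t-h)$ lie at time $t$ in $I=[x-\epsilon h,x+\epsilon h]$. Therefore

$$\operatorname{osc}_I f(\cdot,t)\ge\theta|I|/\epsilon\tag{3.2}$$

for all short horizontal segments $I\times\{t\}$ near any point of the square $|x|,|t|<r_\epsilon$. In particular, no slice is constant on an interval in the square $|x|,|t|<r_1$.

Put $r=r_1/4$ and $I_t=[-2r-t,2r+t]$ for $|t|\le r$. A *zigzag of length $k$ at time $t$* is a sequence $x_0<\dots<x_k$ in $I_t$ whose steps $f(x_j,t)-f(x_{j-1},t)$ are nonzero and alternate in sign. Let $k(t)$ be the supremum of these lengths.

Move the low points of a zigzag along curves $X^-$ and the high points along curves $X^+$. By (3.1), neighbors never meet. At time $t+h\le r$ we therefore have a zigzag of the same length whose steps have size at least $2\theta h$. By uniform continuity, two points of the square at which the values of $f$ differ by $2\theta h$ or more are at distance at least some $\delta(h)>0$. Thus $k(t)$ is nondecreasing, and it is finite for $t<r$. Let $O=\{|x|<r,\ |t|<r/2\}$, and let $T$ be the finite set of jumps of $k$ in $[-r/2,r/2]$.

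Since slices are nowhere constant, $j$ peaks (or $j$ pits) interior to $I_t$ produce a zigzag of length $2j$. This proves (a). The slice over $I_t$ is thus made up of maximal strictly monotone pieces, and there are at most $k(t)$ of them.

Take a zigzag of length $k(t)$, and move each interior point in turn to a maximum or minimum, as appropriate, of the slice between its two neighbors. No step becomes smaller. The interior points become $k(t)-1$ distinct local extrema, hence all of them. It follows that the variation of the slice on each monotone piece is at least the smallest step of the original zigzag.

Now let $(x_0,t_0)\in O$ with $t_0\notin T$, so that $k$ is constant on some $[t_0-2h,t_0+2h]$. For $|t-t_0|\le h$ there is a zigzag of length $k(t)$ with steps at least $2\theta h$. Every monotone piece then has length at least $\delta(h)$. So each peak near $(x_0,t_0)$ maximizes its slice within distance $\delta(h)$, and each pit minimizes it. If $(x_0,t_0)$ lay in both closures, its slice would be constant near $x_0$. This proves (b).

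If $\partial f(0)\neq\emptyset$, then (I) gives $z_j\to0$ and $(p_j,\tau_j)\in D^-f(z_j)$ with $p_j$ bounded. Choose $\epsilon$ so that $\theta/\epsilon>\sup|p_j|$, and let $j$ be large. The slice is strictly monotone on each side of $z_j$. If $z_j$ were not a pit, the slice would fall away on one side, at a rate at least $\theta/\epsilon$ by (3.2). This contradicts $(p_j,\tau_j)\in D^-f(z_j)$. The same argument applies to peaks, and (c) follows.

THEOREM 1. *For a continuous function on $\mathbf R^2$, every point of separation has a neighborhood containing no other such point. In particular, there are at most countably many.*

*Proof.* At a point of separation $z$, both sets are unions of lines by (III). Being disjoint, they are the inverse images of two disjoint closed intervals under one linear form. Hence there is $v(z)\ne0$ with $f^\uparrow(z;v(z))<f^\downarrow(z;v(z))$.

Fix such a point $z_0$, and choose pairwise independent linear forms $t_1,t_2,t_3$ that do not vanish at $v(z_0)$. Let $O_i$ and $T_i$ be given by Proposition 2. Let $z\in O_1\cap O_2\cap O_3$ be a point of separation. At least two of the forms do not vanish at $v(z)$. For these, part (c) at $z$ and part (b) at $z_0$ give $t_i(z)\in T_i$. Only finitely many points satisfy two such conditions.

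**4. Cylinders with one free direction.** The obstruction just found persists in all dimensions when $d=1$, and for compact sets it is the only one.

THEOREM 2. *Let $d=1$, and let $A,B\subset\mathbf R^m$ be nonempty, compact and convex. Then $(A,B)$ can be realized if and only if $A\cap B\ne\emptyset$.*

Taking $A=[-1,0]$ and $B=[0,1]$, we see that "disjoint" cannot be weakened to "different" in Theorem 1.

COROLLARY. *There is a continuous function on $\mathbf R^2$ such that, at every point, neither of $\partial f(z)$ and $\tilde\partial f(z)$ includes the other.*

*Proof of Theorem 2. Necessity.* Suppose $(f,b)$ is subordinate to $(A,B)$ and $w$ is a unit vector with

$$\alpha_0=\sup_A\langle w,\cdot\rangle<\inf_B\langle w,\cdot\rangle=\beta_0 .$$

Fix $t_0$, and put $\bar f(x,s)=f(x,t_0+sw)$ and $\bar b(x,s)=\langle w,b(x,t_0+sw)\rangle$. Let $\bar f-\varphi$ have a strict local minimum at $(x_1,s_1)$, with $\varphi$ of class $C^1$. As $k\to\infty$, the functions

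$$f(x,t_0+sw+t')-\varphi(x,s)+k|t'|^2\qquad(t'\perp w)$$

have local minimizers tending to $(x_1,s_1,0)$. At these points $(\varphi_x,\varphi_sw-2kt')\in D^-f$, so $\varphi_s+\langle w,b\rangle\varphi_x\le\alpha_0$. Pass to the limit, and argue likewise at maxima. By (II), the pair $(\bar f,\bar b)$ is subordinate to $((-\infty,\alpha_0],[\beta_0,\infty))$.

Propositions 1 and 2(a) now show that $f(\cdot,t_0)$ is monotone on some interval with rational endpoints. For a given interval and sense of monotonicity, the set of such $t_0$ is closed. By Baire's theorem, $f$ is monotone in $x$, say nondecreasing, on a nonempty open set. There $f^\uparrow(z;(-1,0))\le0$, so $p\ge0$ throughout $\partial f(z)$. This is incompatible with (1.2).

*Sufficiency.* By adding a linear function of $t$ to $f$, we reduce to the case $0\in A\cap B$. A *folding* consists of an odd number $q$ of intervals $[g_i(t),h_i(t)]$, with $g_i\le h_i$, and of smooth densities $\rho_i(y,t)\ge0$ on $\mathbf R\times\mathbf R^m$, such that for some $R>0$:

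(a) $g_1=-\infty$, $h_q=+\infty$, and the other endpoints are continuous with values in $[-R,R]$; also $h_{i+1}=h_i$ for odd $i<q$, and $g_{i+1}=g_i$ for even $i$;

(b) on $\{g_i<h_i\}$ the finite endpoints are locally Lipschitzian, with $\nabla g_i\in A$ and $\nabla h_i\in B$ almost everywhere;

(c) $\rho_i(y,t)>0$ exactly when $g_i(t)<y<h_i(t)$; also $\rho_1=1$ for $y\le-R$, and $\rho_q=1$ for $y\ge R$.

Define smooth functions $X_i(y,t)$ by $\partial_yX_i=(-1)^{i-1}\rho_i$, with $X_1=y$ for $y\le-R$ and $X_{i+1}=X_i$ at $y=(-1)^{i-1}R$. Then $X_i$ and $X_{i+1}$ agree, together with their gradients, at and beyond the common endpoint of their intervals.

Let $y$ run up through the first interval, down through the second, and so on. Then $X_i(y,t)$ increases strictly through $\mathbf R$. Each map $(y,t)\mapsto(X_i(y,t),t)$ is injective and proper on $\{g_i\le y\le h_i\}$. Hence the formulas

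$$F(X_i(y,t),t)=y,\qquad b(X_i(y,t),t)=\nabla_tX_i(y,t)\qquad(g_i(t)\le y\le h_i(t))\tag{4.1}$$

define a continuous function and a drift.

We check that $(F,b)$ is subordinate to $(A,B)$. Where $g_i<y<h_i$, the function $F$ is smooth and $L_b\nabla F=0\in A\cap B$. Any other point $z=(x,t)$ corresponds to an endpoint $y$ of a nondegenerate interval $[g_i(t),h_i(t)]$. Since $\rho_i(y,t)=0$, the slope of $F(\cdot,t)$ on that side is infinite. So if $P\in D^-F(z)$, we must have $y=g_i(t)$. Now $g_i(t')=F(X_i(-R,t'),t')$ for all $t'$, and $\nabla_tX_i(-R,t)=b(z)$. Hence $L_b(z)P\in D^-g_i(t)$, which lies in $A$ by (b) and Clarke's gradient formula [**3**]. The argument for $D^+$ is symmetric.

Next we insert a small fold. Let $z_0=(X_i(c,t_0),t_0)$ with $g_i(t_0)<c<h_i(t_0)$; such points are dense. For $\alpha\in A$, $\beta\in B$ and $0<\delta<1$, put

$$g(t)=c-2\delta+\delta\tanh\frac{\langle\alpha,t-t_0\rangle}{\delta},\qquad h(t)=c+2\delta+\delta\tanh\frac{\langle\beta,t-t_0\rangle}{\delta}.$$

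Then $g<c<h$, $\nabla g\in[0,\alpha]\subset A$ and $\nabla h\in[0,\beta]\subset B$. Let $\bar g,\bar h$ be the points of $[g_i,h_i]$ nearest to $g,h$. Replace the $i$th interval by

$$[g_i,\bar h],\qquad[\bar g,\bar h],\qquad[\bar g,h_i],$$

in this order if $i$ is odd and in the reverse order if $i$ is even. Let $\vartheta$ be smooth, zero on $(-\infty,0]$, positive elsewhere, and equal to 1 on $[1,\infty)$. Give the three intervals, respectively, the densities $\rho_i$ times

$$(1-\delta)\vartheta\Big(\frac{c-y}\delta\Big)+\delta\vartheta(h-y),\qquad\delta\vartheta(h-y)\vartheta(y-g),\qquad(1-\delta)\vartheta\Big(\frac{y-c}\delta\Big)+\delta\vartheta(y-g).$$

The result is again a folding. In particular (b) holds, because on a nondegenerate new interval the new endpoints are $\max(g,g_i)$ or $\min(h,h_i)$. Let $(F_\delta,b_\delta)$ be the corresponding pair.

As $\delta\to0$, the three densities tend to $\rho_i1_{\{y<c\}}$, $0$ and $\rho_i1_{\{y>c\}}$. The differences and their $t$-gradients tend to zero in $L^1(dy)$, locally uniformly in $t$. Thus the new values of $X$ and $\nabla_tX$ at a point $(y,t)$ of any interval differ by $o(1)$ from the old values at the same $(y,t)$ in the interval it came from. By (4.1), $(F_\delta,b_\delta)\to(F,b)$ locally uniformly.

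For small $\delta$, the bottom of the new fold is, for $t$ near $t_0$, a smooth hypersurface $x=V(t)$ on which $F_\delta=g$ and $b_\delta=\nabla V$. Both adjacent densities vanish there. So for every $K$ we have $F_\delta\ge g(t)+K|x-V(t)|$ near $z^-=(V(t_0),t_0)$. The top of the fold gives a point $z^+$ in the same way. Therefore

$$D^-F_\delta(z^-)\supset L_{b_\delta}(z^-)^{-1}(\alpha),\qquad D^+F_\delta(z^+)\supset L_{b_\delta}(z^+)^{-1}(\beta),\tag{4.2}$$

and $z^\pm\to z_0$ as $\delta\to0$.

We finish with a category argument, as in [**1**], [**2**]. Let $\mathscr X$ be the closure of the pairs (4.1) under locally uniform convergence. It is nonempty (take $q=1$, $\rho_1=1$) and completely metrizable. By (II), its members are subordinate to $(A,B)$.

Fix an open ball $U$, $p\in\mathbf R$, $\alpha\in A$ and $k\ge1$. Consider the pairs in $\mathscr X$ for which some $z\in U$ and $P\in D^-f(z)$ satisfy $|P-(p,\alpha-b(z)p)|<1/k$. They form a set that is open by (II) and dense by (4.2). The same holds for $D^+$ and $B$. Let $U$ run through a countable base, $p,\alpha,\beta$ through countable dense sets, and $k$ through the positive integers. Any pair in the intersection satisfies the inclusions $\supset$ in (1.2), by (I). Proposition 1 gives the reverse inclusions.

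*Remark* 1. When $d=m=1$, no pair is even subordinate to two disjoint closed intervals. Indeed, on the open set found in the proof of necessity, $f^\uparrow(z;\cdot)<\infty$ in two independent directions. The two subgradient sets would be equal by (III) and disjoint by Proposition 1, hence empty. But $D^-f$ is nonempty on a dense set, as one sees by minimizing $f$ plus a steep paraboloid.

*Example.* Points of separation do occur in the plane. Take a folding with $m=1$, $q=3$, $h_1=h_2=\tanh t^+$ and $g_2=g_3=-\tanh t^+$. Let $z_0$ correspond to $(y,t)=(0,0)$, where all three densities vanish. Near $z_0$, a Fréchet subgradient $P$ is of one of two kinds. Either it is a gradient, with $L_bP=0$ and $|p|=1/\rho_i$ large, or it belongs to the bottom of the fold at some $t>0$, where $D^-F=L_b^{-1}(g_2'(t))$. By (I), $\partial F(z_0)=L_b(z_0)^{-1}(-1)$. Likewise $\tilde\partial F(z_0)=L_b(z_0)^{-1}(1)$.

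**5. Cylinders with two free directions.** Fix a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. Write

$$[\phi]_\omega=\sup_{z\ne z'}\frac{|\phi(z)-\phi(z')|}{\omega(|z-z'|)}.$$

"Periodic" will mean $\mathbf Z^n$-periodic, and matrices carry the operator norm.

THEOREM 3. *Let $d\ge2$, let $A,B\subset\mathbf R^m$ be any nonempty closed convex sets, and let $\epsilon>0$. Then $(A,B)$ is realized by a pair $(f,b)$ with $f=Nx_1+\phi$, where $N$ is an integer, $\phi$ and $b$ are periodic, and*

$$|\phi|\le\epsilon,\qquad[\phi]_\omega\le\epsilon,\qquad|b|\le\epsilon .$$

The condition $\omega(r)/r\to\infty$ cannot be dropped, since a Lipschitzian function has $\partial f=\tilde\partial f$. We record two corollaries first.

COROLLARY 1. *For $n\ge3$ there are a continuous vector field $v$ and a function $f$, locally Hölder continuous of every order less than* 1, *that satisfy* (1.1) *on all of $\mathbf R^n$. Moreover, every continuous function on $\mathbf R^n$ is a uniform limit of continuous functions for which all points are points of separation.*

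*Proof.* Take $m=1$, $A=\{1\}$, $B=\{-1\}$ and $v=(b^T,1)$, with $\omega(r)=r\log(e/r)$ for $r\le1$ and $\omega=1$ thereafter. For the last assertion, add $\phi$ to a smooth approximation of the given function.

In this example $f^\uparrow(z;-v(z))=(-f)^\uparrow(z;-v(z))=-1$ for every $z$. Thus the subderivative designates one and the same direction as a direction of descent for both $f$ and $-f$. Hiriart-Urruty's symmetrized set is a slab, and $\partial f(z)$ and $\tilde\partial f(z)$ are its two faces.

COROLLARY 2. *Let $m=1$ and $d\ge2$. There are a bounded drift $b$ and a uniformly continuous $f$ that is a viscosity solution of*

$$\partial_tf+b(x,t)\nabla_xf=g(x,t)$$

*on $\mathbf R^{d+1}$ for every continuous $g$ with $|g|\le1$. For $d=1$, no continuous function solves such an equation, with one drift, for two different constants $g$.*

*Proof.* Being a viscosity solution means that $L_b\ge g$ on $D^-f$ and $L_b\le g$ on $D^+f$. Apply Theorem 3 with $A=\{1\}$ and $B=\{-1\}$. For $d=1$, apply Remark 1.

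Theorem 3 will be proved by successive corrugations, a method that goes back to Nash [**11**]. It is enough to treat $d=2$. For larger $d$, count $x_3,\dots,x_d$ among the variables $t$ and realize the pair $(\mathbf R^{d-2}\times A,\ \mathbf R^{d-2}\times B)$. Then keep the last $m$ rows of the drift and complete them by zero columns.

So let $d=2$, and fix a positive integer $N$. Consider triples $(F,b,Z)$ in which $F-Nx_1$ and $b$ are continuous and periodic, and $Z$ is a periodic, closed, nowhere dense set. Such a triple is *admissible* if:

(i) off $Z$, the function $F$ is $C^1$, with $\nabla_xF\ne0$ and $L_b\nabla F=0$;

(ii) $|\nabla_xF(z)|\to\infty$ as $z\notin Z$ approaches $Z$;

(iii) the inclusions (2.2) hold for $(F,b)$ at every point of $Z$.

Thus the required inclusions can fail only for ordinary gradients, and the plan is to push these to infinity. Put $d_Z=\min\{1,\operatorname{dist}(\cdot,Z)\}$.

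PROPOSITION 3. *Let $(F,b,Z)$ be admissible, with $|\nabla_xF|\ge M>0$ off $Z$. Let $\alpha\in A$, $\beta\in B$, $M^*>0$ and $\eta>0$, and let $\Xi$ be an orthonormal basis of $\mathbf R^2$. Then there is an admissible $(F^*,b^*,Z^*)$ with $Z^*\supset Z$ such that:*

(a) *$|\nabla_xF^*|\ge M^*$ off $Z^*$;*

(b) *$|b^*-b|\le40(1+|\alpha|+|\beta|)/M$;*

(c) *$|F^*-F|\le\eta\,d_Z^2$ and $[F^*-F]_\omega\le\eta$;*

(d) *within distance $\eta$ of any point there are $z^\pm\in Z^*$ such that, for some $\xi^\pm\in\Xi$ and all real $s$,*

$$(s\xi^-,\ \alpha-s\,b^*(z^-)\xi^-)\in D^-F^*(z^-),\qquad(s\xi^+,\ \beta-s\,b^*(z^+)\xi^+)\in D^+F^*(z^+).$$

The essential feature is that the bound in (b) does not depend on $M^*$ or $\eta$. The proof occupies § 6.

*Proof of Theorem 3.* Choose countable dense subsets of $A$ and $B$, and two orthonormal bases of $\mathbf R^2$ at an angle $\pi/4$ to each other. Let $(\alpha_j,\beta_j,\Xi_j)$, $j\ge1$, run through all combinations of these, each infinitely often. Choose integers

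$$M_j\ge40\cdot2^j(1+|\alpha_j|+|\beta_j|)/\epsilon .$$

Start with $N=M_1$ and $(F_1,b_1,Z_1)=(Nx_1,0,\emptyset)$. Pass from the $j$th triple to the next by Proposition 3, with data $\alpha_j,\beta_j,\Xi_j$ and with $M=M_j$, $M^*=M_{j+1}$, $\eta=2^{-j}\epsilon$. Then $F_j\to f$ and $b_j\to b$ uniformly, and the asserted bounds hold.

Let $P\in D^-f(z)$. By (II) there are $z_j\to z$ and $P_j\in D^-F_j(z_j)$ with $P_j\to P$. Since $M_j\to\infty$, we have $z_j\in Z_j$ for large $j$. Then $L_{b_j}(z_j)P_j\in A$ by (iii), and in the limit $L_b(z)P\in A$. The same argument applies to $D^+$. Proposition 1 now gives the inclusions $\subset$ in (1.2).

Since the sets $Z_j$ increase, (c) gives $|f-F_j|\le\epsilon\,d_{Z_j}^2$. Hence $D^\pm f=D^\pm F_j$ on $Z_j$. Fix $z$, an element $\alpha$ of the dense subset of $A$, and one of the two bases. By (d) and (I), this basis has an element $\xi$ such that

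$$(s\xi,\ \alpha-s\,b(z)\xi)\in\partial f(z)\quad\text{for all }s\in\mathbf R .$$

The other basis gives a second line of this kind through $(0,\alpha)$, with an independent $\xi$. The convex hull of the two lines is the plane $L_b(z)^{-1}(\alpha)$. As $\partial f(z)$ is closed and convex, it includes $L_b(z)^{-1}A$. In the same way $\tilde\partial f(z)$ includes $L_b(z)^{-1}B$.

**6. The inductive step.** The proof of Proposition 3 rests on the fact that a change of order $1/M$ in the drift can alter $L_bP$ by a given bounded amount when $|p|\ge M$. With two variables $x$, this can be done without disturbing $L_b$ on a second vector. Precisely, for $y\in\mathbf R^m$ and $w\in\mathbf R^2$,

$$L_{b+y\otimes w}P=L_bP+\langle w,p\rangle y .$$

For independent $p,\xi\in\mathbf R^2$ with $|\xi|=1$, put $\Delta(p,\xi)=|\det(p,\xi)|/|p|$. The basis dual to $(p,\xi)$ consists of vectors of lengths $1/(\Delta|p|)$ and $1/\Delta$, and

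$$|p+s\xi|\ge\Delta(p,\xi)\max\{|p|,|s|\}.\tag{6.1}$$

We also need two profiles. Let $\kappa(r)$ be the multiple of $\int_0^1\sqrt{ru\,\omega(ru)}\,du$ with $\kappa(1)=1$. It is concave, and it is $C^1$ with positive derivative on $(0,\infty)$. As $r\downarrow0$, one has $\kappa'(r)\to\infty$ and $\kappa(r)/\omega(r)\to0$. The last property implies:

$$\text{if }\phi_k\to0\text{ uniformly and }[\phi_k]_\kappa\text{ is bounded, then }[\phi_k]_\omega\to0 .\tag{6.2}$$

For $0\le r\le1$ put

$$\Lambda(r)=\kappa(r)-\kappa(1-r),\qquad\Gamma(r)=\tfrac12(1+\Lambda(r))-r .$$

Extend $\Lambda$ to be even with period 2, and $\Gamma$ to have period 1. Both are bounded by 1 in absolute value, have finite $[\,\cdot\,]_\kappa$, and are $C^1$ off $\mathbf Z$. The function $\Lambda$ equals $-1$ at even integers and $1$ at odd integers. Furthermore $\inf|\Lambda'|>0$ and $\Gamma'\ge-1$, while $|\Lambda'|$ and $\Gamma'$ tend to $+\infty$ at the integers.

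*Proof of Proposition 3.* We may assume $M^*\ge M(|\alpha|+|\beta|)$. Periodic objects are regarded as living on the torus $\mathbf R^n/\mathbf Z^n$. The complement of $Z$ is denoted by $\Omega$, and the $x$-component of a vector $Q$ by $Q_x$. In each step, $C$ denotes constants independent of the parameter ($\lambda$, $\nu$ or $\rho$) of that step.

*Step 1: confining the moderate gradients to disjoint cells.* By (ii), there is a compact $K\subset\Omega$ that contains $\{|\nabla_xF|\le4M^*\}$ and a finite $\eta/2$-net of the torus. Cover $K$ by small open balls $U_1,\dots,U_q$ with closures in $\Omega$ and centers $z_i$. Choose $\xi_i\in\Xi$ with $\Delta(\nabla_xF(z_i),\xi_i)\ge1/\sqrt2$. Let $\psi_i$ be an affine function on $U_i$ with gradient $(\xi_i,-b(z_i)\xi_i)$. If the balls are small enough,

$$\Delta(\nabla_xF,\xi_i)\ge2/3,\qquad|L_b\nabla\psi_i|\le1/M\quad\text{on }U_i .\tag{6.3}$$

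Take smooth $\chi_i\ge0$ with compact support in $U_i$, such that $\sum\chi_i\le1$ with equality on $K$.

Choose a smooth periodic function $a$, positive on $\Omega$ and zero on $Z$, with

$$a\le\frac1{4q},\qquad a(z)|F(z')-F(z)|\le|z'-z|\quad\text{for all }z,z' .\tag{6.4}$$

This is possible because $\sup_{z'}|F(z')-F(z)|/|z'-z|$ is locally bounded on $\Omega$. Since $a$ is smooth and nonnegative, $a\le Cd_Z^2$. Then choose $\gamma\in(0,1/q)$ so that

$$a(z)\Gamma'(r)\ge2M^*/M\qquad(z\in K,\ 0<|r|\le\gamma).\tag{6.5}$$

Put

$$\sigma_i=i\gamma+(1-q\gamma)\sum_{j<i}\chi_j,\qquad\sigma_i'=\sigma_i+(1-q\gamma)\chi_i .$$

At each point, the arcs $[\sigma_i,\sigma_i']$ of $\mathbf R/\mathbf Z$ are separated by gaps of length at least $\gamma$. On $K$ all the gaps have length exactly $\gamma$. Below, $\sigma$ runs through the list of these $2q$ functions.

For a large integer $\lambda$, the function $\lambda F$ is periodic modulo 1. Define

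$$W_i=\{z\mid\lambda F(z)\in(\sigma_i(z),\sigma_i'(z))+\mathbf Z\},\qquad\Sigma=\{z\in\Omega\mid\lambda F(z)-\sigma(z)\in\mathbf Z\text{ for some }\sigma\},$$

$$G=F+\frac a\lambda\sum_\sigma\Gamma(\lambda F-\sigma),\qquad Z'=Z\cup\Sigma .$$

The set $Z'$ is closed. The sets $W_i$ are open and do not meet $Z'$. Their closures are pairwise disjoint, $\operatorname{cl}W_i\subset U_i$, and the boundary of $W_i$ lies in $\Sigma$.

When $\lambda M>\max|\nabla\sigma|$, each $\lambda F-\sigma$ is strictly increasing, near any $z_0\in\Sigma$, along the line through $z_0$ with direction $e=(\nabla_xF(z_0),0)$. So $z_0$ is an isolated point of $\Sigma$ on this line. In particular, $Z'$ is nowhere dense.

Off $Z'$, write $\nabla G=\mu Q$ with $\mu=1+a\sum\Gamma'(\lambda F-\sigma)$. From $\Gamma'\ge-1$ and (6.4) we get $\mu\ge1/2$ and $a\sum|\Gamma'|\le\mu$. Therefore

$$Q=\nabla F+\frac1{\lambda\mu}\Big(\nabla a\sum\Gamma-a\sum\Gamma'\,\nabla\sigma\Big),\qquad|Q-\nabla F|\le C/\lambda .\tag{6.6}$$

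*The field $Q$ extends continuously to $\Omega$.* Indeed, as $z\to z_0\in\Sigma$ we have $\mu\to\infty$. Call $\sigma$ active if $\lambda F-\sigma$ is an integer at $z_0$. The weights $a\Gamma'/\mu$ of the active functions are positive and their sum tends to 1, while the other weights tend to 0. Two functions are both active only if they are $\sigma_i$ and $\sigma_i'$ with $\chi_i(z_0)=0$. In that case $\nabla\chi_i(z_0)=0$, so their gradients at $z_0$ agree. Hence $Q$ has a limit at $z_0$.

For large $\lambda$, we have $|Q_x-\nabla_xF|\le M/2$ on $\Omega$ and $\Delta(Q_x,\xi_i)\ge1/2$ on $U_i$. Thus

$$|\nabla_xG|\ge\mu|\nabla_xF|/2\ge|\nabla_xF|/4,$$

and $|\nabla_xG|\to\infty$ at $Z'$. Moreover

$$|\nabla_xG|\ge M^*\quad\text{off }Z'\cup W_1\cup\dots\cup W_q .\tag{6.7}$$

Outside $K$ this follows from the choice of $K$. On $K$, the value $\lambda F$ lies in a gap of length $\gamma$, so $\mu\ge2M^*/M$ by (6.5).

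At $z_0\in\Sigma$, the derivative $\mu\langle e,Q\rangle$ of $G$ along the line above tends to $+\infty$ from both sides. Hence $D^\pm G=\emptyset$ on $\Sigma$. On $Z$ we have $D^\pm G=D^\pm F$, because $|G-F|\le Cd_Z^2/\lambda$.

We now adjust the drift. Put $b'=b-L_bQ\otimes Q_x/|Q_x|^2$ on $\Omega$, and $b'=b$ on $Z$. By (i) and (6.6), $|b'-b|\le C/(\lambda|\nabla_xF|)$. So $b'$ is continuous, and $|b'-b|\le1/M$ for large $\lambda$.

Take continuous $\zeta_i$ with values in $[0,1]$, with disjoint compact supports in the $U_i$, and equal to 1 on $W_i$. Define $w_i$ on $U_i$ by $\langle w_i,Q_x\rangle=0$ and $\langle w_i,\xi_i\rangle=1$, so that $|w_i|\le2$. Put

$$b_G=b'-\sum_i\zeta_i\,L_{b'}\nabla\psi_i\otimes w_i .$$

Then $b_G=b$ on $Z$ and $L_{b_G}Q=0$ on $\Omega$, so $(G,b_G,Z')$ is admissible. Using (6.3), we also have

$$L_{b_G}\nabla\psi_i=0\ \text{ on }W_i,\qquad|b_G-b|\le5/M .\tag{6.8}$$

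Concavity gives $u\kappa(r)\le\kappa(ur)$ for $0\le u\le1$. With (6.4) this yields

$$\frac{a(z)}\lambda\,\kappa\big(\lambda|F(z)-F(z')|+|\sigma(z)-\sigma(z')|\big)\le\kappa(C|z-z'|).$$

Hence $[G-F]_\kappa\le C$. By (6.2), the estimates in (c) hold for $G-F$, with $\eta/3$, when $\lambda$ is large.

Finally, from each point of the net there issues a segment of length less than $\eta/2$ on which $F$ is nonconstant and some $\chi_i$ is positive. For large $\lambda$, the function $\lambda F-(\sigma_i+\sigma_i')/2$ takes an integer value on it, so the segment meets $W_i$. Fix $\lambda$ satisfying all these requirements.

*Step 2: corrugating the cells.* The form of the following perturbation is that of Tran and Yu [**14**, Lemma 3.1]. They also use quadratic distance bounds, as in (c), to preserve subgradients already constructed.

The set $\{z\in W_i\mid|\nabla_xG|\le8M^*\}$ is compact. Choose a smooth $a_i\ge0$, positive exactly on $W_i$, with $a_i\inf|\Lambda'|\ge4M^*$ on this set. For large $\nu$ put

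$$H=G+\frac{a_i}\nu\Lambda(\nu\psi_i)\ \text{ on }W_i,\qquad H=G\ \text{ elsewhere.}$$

The points of $W_i$ where $\nu\psi_i$ is an even integer form the *valleys*, and those where it is odd form the *ridges*. Let $Z^*$ be the union of $Z'$, the valleys and the ridges. It is closed and nowhere dense.

We have $|H-G|\le Cd_{Z'}^2/\nu$ and, by concavity of $\kappa$, $[H-G]_\kappa\le C$. Thus $D^\pm H=D^\pm G$ on $Z'$, and for large $\nu$ the estimates in (c) hold for $H-G$ with $\eta/3$.

On $W_i\setminus Z^*$,

$$\nabla H=R+a_i\Lambda'(\nu\psi_i)\nabla\psi_i,\qquad R=\nabla G+\nu^{-1}\Lambda(\nu\psi_i)\nabla a_i .$$

The field $R$ is continuous on $W_i$. For large $\nu$ it satisfies

$$|R_x|\ge|\nabla_xG|/2,\qquad\Delta(R_x,\xi_i)\ge1/4,\qquad|L_{b_G}R|\le1 .$$

By (6.1), $|\nabla_xH|\ge\frac14\max\{|R_x|,a_i|\Lambda'|\}$ on $W_i\setminus Z^*$. Together with (6.7), this shows that $|\nabla_xH|\ge M^*$ off $Z^*$ and that $|\nabla_xH|\to\infty$ at $Z^*$.

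On $W_i$ define $w$ by $\langle w,R_x\rangle=1$ and $\langle w,\xi_i\rangle=0$, and put

$$\theta=\frac{1-\Lambda(\nu\psi_i)}2\,\alpha+\frac{1+\Lambda(\nu\psi_i)}2\,\beta,\qquad b_H=b_G+(\theta-L_{b_G}R)\otimes w .$$

Elsewhere put $b_H=b_G$. Since $|w|\le8/|\nabla_xG|\le32/M$, the correction tends to zero at the boundary of $W_i$, and $b_H$ is continuous. By (6.8),

$$L_{b_H}\nabla\psi_i=0,\quad L_{b_H}R=\theta\ \text{ on }W_i,\qquad|b_H-b_G|\le32(1+|\alpha|+|\beta|)/M .\tag{6.9}$$

Near a point of a valley, write $H=E+J$, where

$$E=G-a_i/\nu,\qquad J=a_i\,(1+\Lambda(\nu\psi_i))/\nu .$$

The function $E$ is $C^1$, with $\nabla E=R$ on the valley. The valley is locally a hyperplane. The function $J$ vanishes on it, and the ratio of $J$ to the distance from it tends to $+\infty$. Hence on the valley

$$D^-H=R+\mathbf R\nabla\psi_i,\qquad D^+H=\emptyset ,\tag{6.10}$$

and (6.9) gives $L_{b_H}D^-H=\{\alpha\}$. Symmetrically, on the ridges $D^-H=\emptyset$ and $L_{b_H}D^+H=\{\beta\}$. Thus (iii) holds for $(H,b_H,Z^*)$.

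Fix $\nu$ so large that, in addition, there are a valley point and a ridge point within $\eta/2$ of each point of the net.

*Step 3: flattening at finitely many points.* The subgradients in (6.10) are large, and would be lost in the limit. We therefore modify $H$ in disjoint balls of a small radius $\rho$ around the valley and ridge points just found. We describe the modification at a valley point $z_0=(x_0,t_0)\in W_i$. At a ridge point it is the same, with $\beta$ in place of $\alpha$ and $E=G+a_i/\nu$.

Put $Y=E-E(z_0)-\langle\alpha,t-t_0\rangle$. Then $L_{b_H}\nabla Y=0$ on the valley, and $\nabla_xY(z_0)$ is independent of $\xi_i$. Let

$$\ell(z)=\Big(1+\log_+^2\frac{\rho}{|z-z_0|}\Big)^{-\rho},\qquad\ell(z_0)=0 .$$

This function is continuous, is $C^1$ and positive off $z_0$, and equals 1 outside the ball. The quantity $|z-z_0|\,|\nabla\ell|/\ell$ is at most $\rho$ and tends to 0 at $z_0$. Since $|Y|\le C|z-z_0|$, the field

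$$S=\nabla Y+Y\,\nabla\ell/\ell,\qquad S(z_0)=\nabla Y(z_0),$$

is continuous, equals $\nabla Y$ outside the ball, and satisfies $|S-\nabla Y|\le C\rho$. The function $\ell Y$ is $C^1$ with gradient $\ell S$.

For small $\rho$, define a bounded continuous $w'$ on the ball by $\langle w',S_x\rangle=1$ and $\langle w',\xi_i\rangle=0$. On the ball put

$$F^*=H+(\ell-1)Y,\qquad b''=b_H-L_{b_H}(S-\nabla Y)\otimes w' .$$

Outside the balls put $F^*=H$ and $b''=b_H$. Then $b''$ is continuous and $|b''-b_H|\le C\rho$. We have $L_{b''}\nabla\psi_i=0$ throughout the ball, and $L_{b''}S=L_{b_H}\nabla Y=0$ on the valley.

Since $F^*=E(z_0)+\langle\alpha,t-t_0\rangle+\ell Y+J$, the argument for (6.10) gives on the valley

$$D^-F^*=(0,\alpha)+\ell S+\mathbf R\nabla\psi_i,\qquad D^+F^*=\emptyset .$$

So (iii) still holds. At $z_0$ we have $\ell=0$ and $\nabla\psi_i=(\xi_i,-b''(z_0)\xi_i)$. This is (d) for the drift $b''$.

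The function $F^*-H$ is bounded by $C\rho$ and has Lipschitz constant at most $C$. Its support stays at a positive distance from $Z$. For small $\rho$ it therefore satisfies the estimates in (c) with $\eta/3$, and (c) is proved.

On the part of the balls outside $Z^*$, $|\nabla_xH|$ tends uniformly to $\infty$ as $\rho\to0$. Hence (a) and (ii) hold for $F^*$ when $\rho$ is small. On the same set, $L_{b''}\nabla F^*=L_{b''}(R+\ell S-\nabla Y)$ is bounded by $C$. Outside the balls and off $Z^*$, it equals $\theta$ or $0$.

It remains to restore (i). Put $b^*=b''$ on $Z^*$, and

$$b^*=b''-L_{b''}\nabla F^*\otimes\nabla_xF^*/|\nabla_xF^*|^2\quad\text{off }Z^* .$$

This drift is continuous by (ii), and (iii) and (d) are unaffected. Outside the balls the correction is at most $(|\alpha|+|\beta|)/M^*\le1/M$. Inside them it is at most $1/M$ for small $\rho$, as is $|b''-b_H|$. Adding the bounds in (6.8) and (6.9), we obtain (b). This proves Proposition 3, and with it Theorem 3.

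*Remark* 2. The construction controls the modulus of continuity of $f$, but gives no estimate for that of $b$. We have not determined how regular the two can be simultaneously. We have also left open the case $d=1$ for unbounded sets $A,B$ that are disjoint but at distance zero.
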